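# A Short Proof of Strong Convergence for a Hybrid Approximate Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ceng, Liou, and Naraghirad for an anchored proximal point method with relative errors, applied to a maximal monotone operator that has a zero in a real Hilbert space. The proof rests on a triangle inequality for the resolvent. It needs no preliminary bound on the iterates, no subsequences, and no weak topology. It also shows that, under their hypotheses, their necessary and sufficient condition $e_n\to0$ always holds. Their weak convergence theorem and the application to convex minimization are included.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is closed and convex, and $T$ is a maximal monotone operator on $H$ whose domain lies in $C$. We suppose that the inclusion
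$$0\in Tx \tag{1.1}$$
has a solution. We write $J_t=(I+tT)^{-1}$ for the resolvent and $P_C$ for the metric projection onto $C$.

Rockafellar [1] proved that the proximal iterates $x_{n+1}=J_{\lambda_n}x_n$ converge weakly to a solution when $\inf_n\lambda_n>0$. By an example of Güler [2], norm convergence can fail. Kamimura and Takahashi [4] and Xu [5] obtained it for $\lambda_n\to\infty$ by averaging each step with a fixed anchor $u$, in the manner of Halpern [3].

Ceng, Liou, and Naraghirad [6] studied a version with relative errors. Given $x_n$ and $\lambda_n>0$, one takes $\bar x_n\in C$ and $e_n\in H$ with
$$x_n+e_n\in\bar x_n+\lambda_nT\bar x_n,\qquad \|e_n\|\le\eta\|x_n-\bar x_n\|, \tag{1.2}$$
where $0\le\eta<1$ is fixed (in their notation, $\eta=\sup_n\eta_n$). One then forms
$$q_n=P_C\big[(1-\gamma_n-\delta_n)x_n+\gamma_n(\bar x_n-e_n)+\delta_nf_n\big], \tag{1.3}$$
$$x_{n+1}=\alpha_nu+\beta_nq_n. \tag{1.4}$$
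Here $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ and $f_n\in H$ satisfy
$$\alpha_n+\beta_n=1,\qquad\gamma_n+\delta_n\le1,\qquad\sum_n\delta_n<\infty,\qquad\sup_n\|f_n\|<\infty. \tag{1.5}$$
Their main result reads as follows.

**Theorem CLN** ([6, Theorem 3.1]). *Suppose that $x_0\in H$, $u\in C$, and (1.2)–(1.5) hold, with $\lambda_n\to\infty$, $\gamma_n\to1$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. Then $x_n$ converges strongly to the zero $z=\lim_{t\to\infty}J_tu$ of $T$ if and only if $e_n\to0$.*

The earlier proofs of such results that we know follow three routes.

The first bounds the iterates and then establishes
$$\limsup_{n\to\infty}\langle u-z,x_n-z\rangle\le0. \tag{1.6}$$
This is done by weak compactness, as in [5], or by an iterated limit involving $J_tu$, as in [4, 6]. In [6], the estimate is first proved for $J_{\lambda_n}x_n$ and then transferred to $\bar x_n$, to $q_n$, and to $x_{n+1}$. These transfers use $e_n\to0$ and $\gamma_n\to1$.

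The second route passes to subsequences on which the distance to $z$ almost fails to decrease, using lemmas of Maingé [7] or Saejung and Yotkaew [8]. It handles step sizes that are only bounded away from zero; see [9–12].

The third route tracks a regularization path. It requires slowly varying parameters, which Theorem CLN does not assume; see [13] and its analysis in [14].

Our proof starts from the identity
$$\|x_{n+1}-z\|^2=\alpha_n\|u-z\|^2+\beta_n\big(\|q_n-z\|^2-\alpha_n\|u-q_n\|^2\big). \tag{1.7}$$
Khatibzadeh and Mohebbi [12, Theorem 2.3] start from its metric analogue and treat the last term by the second route. We instead bound $\|u-q_n\|$ from below at every index, using
$$\|u-J_tu\|\le\|u-x\|+t\|v\|,\qquad v\in Tx. \tag{1.8}$$
The loss in this bound is linear in $\|x_n-\bar x_n\|$, while the proximal step gains a multiple of $\|x_n-\bar x_n\|^2$. Completing the square leaves a scalar recursion whose remainder is explicit and independent of the iterates and of the errors $e_n$.

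Thus the boundedness step, the estimate (1.6), and the selection of subsequences all disappear, and $e_n\to0$ becomes a conclusion. The lemmas we use are classical, and each is proved below. The contribution is this way of combining them.

## 2. Preliminaries

Monotonicity of $T$ means that $\langle v-v',x-x'\rangle\ge0$ whenever $v\in Tx$ and $v'\in Tx'$. Maximality means that $T$ has no proper monotone extension. By Minty's theorem [15], $J_t$ is then single-valued and defined on all of $H$ for every $t>0$. The statement of Theorem CLN already relies on this fact. Apart from it, the proof of strong convergence uses only elementary Hilbert space geometry, including the nonexpansiveness of $P_C$.

We abbreviate
$$\kappa=1-\eta^2,\qquad d_n=\|x_n-\bar x_n\|,\qquad v_n=\frac{x_n+e_n-\bar x_n}{\lambda_n}.$$
By (1.2),
$$v_n\in T\bar x_n,\qquad\lambda_n\|v_n\|\le2d_n. \tag{2.1}$$

The first lemma is the usual estimate for an inexact proximal step. It appears in [6], where its first part is traced to Eckstein [16].

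**Lemma 2.1.** *Under (1.2), (1.3), and (1.5), every zero $p$ of $T$ satisfies*
$$\|\bar x_n-e_n-p\|^2\le\|x_n-p\|^2-\kappa d_n^2, \tag{2.2}$$
$$\|q_n-p\|^2\le(1-\delta_n)\|x_n-p\|^2-\kappa\gamma_nd_n^2+\delta_n\|f_n-p\|^2. \tag{2.3}$$

*Proof.* Expanding the squares gives
$$\|\bar x_n-e_n-p\|^2=\|x_n-p\|^2-d_n^2+\|e_n\|^2-2\lambda_n\langle v_n,\bar x_n-p\rangle.$$
The inner product is nonnegative by monotonicity, so (2.2) holds. Since $P_Cp=p$, (2.3) follows from the nonexpansiveness of $P_C$ and the convexity of $\|\cdot\|^2$. □

Part (a) of the next lemma combines two textbook facts: $I-J_t$ is nonexpansive, and $\|x-J_tx\|\le t\|v\|$ for $v\in Tx$. Part (b) is found in Bruck [17]. The Cauchy argument for it goes back to Minty and Halpern [3]; see the account in [11].

**Lemma 2.2.** *Let $u\in H$.*

(a) *Inequality (1.8) holds for all $t>0$ and all $x,v$ with $v\in Tx$.*

(b) *As $t\to\infty$, $J_tu$ converges strongly to a zero $z$ of $T$ at minimal distance from $u$, and $\|u-J_tu\|$ increases to $\|u-z\|$.*

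*Proof.* (a) Put $a=u-J_tu$ and $b=u-x$. Since $a/t\in TJ_tu$, monotonicity gives
$$\langle a-tv,b-a\rangle\ge0. \tag{2.4}$$
This is equivalent to $\|2a-b-tv\|\le\|b-tv\|$. Hence
$$2\|a\|\le\|b+tv\|+\|b-tv\|\le2\|b\|+2t\|v\|.$$

(b) For $s>t$, take $x=J_su$ and $v=b/s$. Then (2.4) reads $(s-t)\langle a,b-a\rangle\ge t\|b-a\|^2$. In particular $\langle a,b-a\rangle\ge0$, that is,
$$\|J_su-J_tu\|^2\le\|u-J_su\|^2-\|u-J_tu\|^2. \tag{2.5}$$
So $\|u-J_tu\|$ is nondecreasing in $t$. By (a), it is at most $\|u-p\|$ for every zero $p$. Therefore (2.5) shows that $J_tu$ has a strong limit $z$, and $\|u-z\|\le\|u-p\|$ for every zero $p$. Finally, (a) applied at $z$ gives
$$\|z-J_1z\|\le\|z-J_su\|+\frac{\|u-J_su\|}{s}\longrightarrow0\qquad(s\to\infty).$$
Thus $z=J_1z$, which means $0\in Tz$. □

**Lemma 2.3** (see [5]). *Let $s_n,\sigma_n\ge0$ and $\alpha_n\in[0,1]$, with $\sum_n\alpha_n=\infty$ and $\sum_n\sigma_n<\infty$, and let $\varepsilon_n\to0$. If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon_n+\sigma_n$ for all large $n$, then $s_n\to0$.*

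*Proof.* Given $\varepsilon>0$, choose $N$ so that $\sum_{k\ge N}\sigma_k\le\varepsilon$ and so that the recursion holds with $\varepsilon_n\le\varepsilon$ for $n\ge N$. By induction,
$$s_n\le\varepsilon+s_N\prod_{k=N}^{n-1}(1-\alpha_k)+\sum_{k=N}^{n-1}\sigma_k,\qquad n\ge N.$$
The product tends to zero, so $\limsup_ns_n\le2\varepsilon$. □

## 3. Main Results

The following theorem contains Theorem CLN: under weaker hypotheses, it shows that both sides of the equivalence are true.

**Theorem 3.1.** *Let $T$ be maximal monotone on $H$, with $T^{-1}(0)\ne\emptyset$ and with domain in the closed convex set $C$. Suppose that $x_0,u\in H$, that (1.2)–(1.5) hold, and that*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$,

(ii) $\lambda_n\to\infty$ *and* $\liminf_n\gamma_n>0$.

*Then $x_n$ converges strongly to $z=\lim_{t\to\infty}J_tu$, a zero of $T$ at minimal distance from $u$. Moreover, $e_n\to0$.*

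*Proof.* Take $z$ from Lemma 2.2(b) and put
$$r_n=\|x_n-z\|,\qquad\rho_n=\|u-J_{\lambda_n}u\|,\qquad\rho=\|u-z\|,\qquad M=\sup_n\|f_n-z\|.$$
Then $\rho_n\le\rho$ and $\rho_n\to\rho$. Let $n$ be large enough that $\gamma_n>0$.

*Step 1 (a lower bound for $\|u-q_n\|$).* Since $P_C\bar x_n=\bar x_n$,
$$\|q_n-\bar x_n\|\le\|(1-\gamma_n)(x_n-\bar x_n)-\gamma_ne_n+\delta_n(f_n-x_n)\|\le d_n+\delta_n(r_n+M).$$
By (1.8) and (2.1), it follows that
$$\rho_n\le\|u-\bar x_n\|+2d_n\le\|u-q_n\|+3d_n+\delta_n(r_n+M). \tag{3.1}$$
Every real $A$ satisfies $A^2\ge\rho_n^2-2\rho_n(\rho_n-A)$. Hence
$$\|u-q_n\|^2\ge\rho_n^2-6\rho_nd_n-2\rho_n\delta_n(r_n+M). \tag{3.2}$$

*Step 2 (the recursion).* Combine (2.3) and (3.2), use $\alpha_n\le1$ in the terms containing $\delta_n$, and complete the squares in $d_n$ and $r_n$:
$$\begin{aligned}
\|q_n-z\|^2-\alpha_n\|u-q_n\|^2
&\le r_n^2-\alpha_n\rho_n^2+\big(6\alpha_n\rho_nd_n-\kappa\gamma_nd_n^2\big)\\
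&\qquad+\delta_n\big(2\rho_nr_n-r_n^2+2\rho_nM+M^2\big)\\
&\le r_n^2-\alpha_n\rho_n^2+\frac{9\alpha_n^2\rho_n^2}{\kappa\gamma_n}+\delta_n(\rho_n+M)^2.
\end{aligned}$$
Substitution in (1.7) yields
$$r_{n+1}^2\le(1-\alpha_n)r_n^2+\alpha_n\left[\rho^2-\beta_n\rho_n^2\Big(1-\frac{9\alpha_n}{\kappa\gamma_n}\Big)\right]+\delta_n(\rho+M)^2. \tag{3.3}$$
The square bracket tends to zero by (i) and (ii), so $r_n\to0$ by Lemma 2.3. Finally, (2.2) gives $\kappa\|e_n\|^2\le\kappa d_n^2\le r_n^2\to0$. □

*Remark 3.2.* Maximality served only to define the resolvents at $u$ and $z$. The same proof therefore applies to a monotone $T$ that has a zero and whose domain and ranges satisfy $D(T)\subset C\subset\bigcap_{t>0}R(I+tT)$, provided that $u\in C$ and the sequences satisfy (1.2)–(1.5). This covers the extension in [6, Remark 3.2].

A different choice of $t$ in (1.8) lets the argument handle bounded step sizes as well. For exact resolvents and step sizes bounded away from zero, see [9–11].

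**Corollary 3.3.** *Theorem 3.1 remains true when (ii) is replaced by the conditions that $\gamma_n>0$ for large $n$ and*
$$\frac{\alpha_n}{\gamma_n}\to0,\qquad\theta_n:=\frac{\alpha_n}{\gamma_n\lambda_n^2}\to0.$$
*In particular, (ii) may be weakened to $\liminf_n\lambda_n>0$ and $\liminf_n\gamma_n>0$.*

*Proof.* Put $t_n=(\theta_n+1/(n+1))^{-1/4}$, so that $t_n\to\infty$ and $t_n^2\theta_n\to0$. Repeat the proof with $\rho_n=\|u-J_{t_n}u\|$. The constant $3$ in (3.1) becomes $K_n=1+2t_n/\lambda_n$, and the constant $9$ in (3.3) becomes $K_n^2$. The square bracket still tends to zero, because
$$\frac{K_n^2\alpha_n}{\gamma_n}\le\frac{2\alpha_n}{\gamma_n}+8t_n^2\theta_n\longrightarrow0.\qquad\square$$

For completeness, we also derive the weak convergence result [6, Theorem 3.5]. Here the reasoning is the standard one of Opial [18].

**Theorem 3.4.** *Let $T$ and $C$ be as in Theorem 3.1. Suppose that $x_0\in H$, that (1.2), (1.3), and (1.5) hold, and that*
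$$x_{n+1}=\alpha_nx_n+\beta_nq_n. \tag{3.4}$$
*If $\liminf_n\lambda_n$, $\liminf_n\beta_n$, and $\liminf_n\gamma_n$ are positive, then $x_n$ converges weakly to a zero of $T$.*

*Proof.* Let $p$ be a zero. By convexity and (2.3), the nonnegative quantity
$$\|x_n-p\|^2+\sum_{k\ge n}\delta_k\|f_k-p\|^2$$
decreases by at least $\kappa\beta_n\gamma_nd_n^2$ at step $n$. Hence $\|x_n-p\|$ converges and $d_n\to0$. By (2.1), $v_n\to0$.

The sequence $\{x_n\}$ is bounded, so it has weak subsequential limits. If $x_{n_i}\rightharpoonup x^*$, then also $\bar x_{n_i}\rightharpoonup x^*$, and for all $v\in Tx$,
$$\langle v,x-x^*\rangle=\lim_i\langle v-v_{n_i},x-\bar x_{n_i}\rangle\ge0.$$
By maximality, $x^*$ is a zero. If $x^*$ and $y^*$ are two such limits, then $\|x_n-x^*\|^2-\|x_n-y^*\|^2$ converges, and hence so does $\langle x_n,x^*-y^*\rangle$. Evaluating this limit along the two subsequences gives $\|x^*-y^*\|^2=0$. □

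## 4. Applications

We conclude with convex minimization, recovering [6, Theorems 4.1 and 4.2]. The first of these no longer needs the assumption $e_n\to0$.

**Theorem 4.1.** *Suppose that $g:H\to(-\infty,+\infty]$ is proper, convex, and lower semicontinuous, and attains its minimum. Let $C$ be a closed convex set containing the domain of $\partial g$, for example $C=H$. Let $x_0,u\in H$ and $0\le\eta<1$. Assume (1.3), (1.5), and*
$$\bar x_n=\operatorname*{arg\,min}_{x\in H}\Big\{g(x)+\frac1{2\lambda_n}\|x-x_n-e_n\|^2\Big\},\qquad\|e_n\|\le\eta\|x_n-\bar x_n\|. \tag{4.1}$$

(a) *With the update (1.4) and the parameter conditions of Theorem 3.1 or Corollary 3.3, $x_n$ converges strongly to the minimizer of $g$ nearest to $u$.*

(b) *With the update (3.4) and the parameter conditions of Theorem 3.4, $x_n$ converges weakly to a minimizer of $g$.*

*Proof.* The subdifferential of a proper, convex, lower semicontinuous function is maximal monotone [19], and its zeros are the minimizers of the function. The optimality condition in (4.1) is the inclusion in (1.2) with $T=\partial g$. The results of Section 3 therefore apply. □
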